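\documentclass[a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}

\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\okra}[1]{\left( #1 \right)}
\newcommand{\kwad}[1]{\left[ #1 \right]}
\newcommand{\klam}[1]{\left\{ #1 \right\}}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\DeclareMathOperator{\sred}{\mathbf{E}}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}[definition]{Example}
\newenvironment{proof}{\begin{trivlist}\item[]
\noindent\textbf{Proof:}}{$\Box$\par\end{trivlist}}
\newenvironment{proofof}[1]{\begin{trivlist}\item[]
\noindent\textbf{Proof of #1:}}{$\Box$\par\end{trivlist}}

\title{The Number of Facts Described by Stationary Finite-Energy
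  Processes over a Finite Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  By variable-length coding, D\k{e}bowski constructed a stationary
  ternary finite-energy process whose blocks of length $n$ allow one
  to predict at least of the order of $n^\beta$ independent
  shift-invariant fair bits, called facts, provided that
  $0.7728...<\beta<1$. We find the optimal energy constant of this
  process, which extends the result to all $\beta\in(0,1)$. We then
  determine all growth rates that are possible over a finite alphabet.
  At a fixed confidence level in $(1/2,1)$, a nondecreasing unbounded
  function $g:\mathbb{N}\to\mathbb{N}$ is eventually the number of
  predictable facts of some stationary process if and only if
  $\sum_n g(n)/n^2<\infty$. It is the asymptotic number of facts at all
  such levels simultaneously if and only if, in addition, it is
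  asymptotic to a nondecreasing function whose logarithm has square
  summable increments. Binary finite-energy processes suffice in both
  cases. We also obtain the sharp bound for the sum of reciprocal
  learning times of the facts.
\end{abstract}

\section{Introduction}
\label{secIntro}

Let $\mathbb{Y}=\klam{0,1,...,D-1}$ be an alphabet of $D\ge 2$
letters, $\mathbb{Y}^*$ the set of strings over it, and
$\mathbb{Y}^{\mathbb{Z}}$ the set of two-sided sequences, equipped
with the shift $T$. We write $y^n:=y_1y_2...y_n$, $\abs{u}$ for the
length of a string $u$, and $[u]$ for the set of sequences with
$y^{\abs{u}}=u$. Logarithms are natural unless marked otherwise,
$\eta(p):=-p\log p-(1-p)\log(1-p)$, and $g\sim G$ means that
$g(n)/G(n)\to 1$. Following \cite{Shields97,Debowski10}, a measure
$\nu$ on $\mathbb{Y}^{\mathbb{Z}}$, or a process with this
distribution, has \emph{$(K,c)$-energy}, where $K<\infty$ and $c<1$,
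if
\begin{align}
  \label{FE}
  \nu([uv])\le Kc^{\abs{v}}\nu([u]),\qquad u,v\in\mathbb{Y}^*.
\end{align}
It has \emph{finite energy} if this holds for some such $K$ and $c$.

Our subject is the model, proposed in \cite{Debowski10,Debowski11}, of
a text that keeps describing a random world.

\begin{definition}
  A \emph{text} is a stationary process $(Y_i)_{i\in\mathbb{Z}}$ over
  a finite alphabet together with independent fair bits
  $(Z_k)_{k\in\mathbb{N}}$, called \emph{facts}, each of which almost
  surely equals a shift-invariant function of
  $(Y_i)_{i\in\mathbb{Z}}$. For $\delta\in(1/2,1)$, we put
  \begin{align*}
    p_k(n)&:=\max_{s:\mathbb{Y}^n\to\klam{0,1}} P(s(Y^n)=Z_k),
    &
    U_\delta(n)&:=\klam{k\in\mathbb{N}: p_k(n)\ge\delta}.
  \end{align*}
  The \emph{learning time} of $Z_k$ is
  $t_k(\delta):=\min\klam{n\in\mathbb{N}: p_k(n)\ge\delta}$.
\end{definition}

A text remains stationary when conditioned on its facts. By this and
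martingale convergence, $p_k(n)$ increases to $1$ as $n\to\infty$, so
the learning times are finite. The papers cited above admit arbitrary
consistent predictors in place of the optimal ones, which can only
make $U_\delta(n)$ smaller.

\begin{example}[\cite{Debowski10}]
  \label{exSantaFe}
  The Santa Fe process is $X_i=(K_i,Z_{K_i})$, where the addresses
  $K_i$ are independent of each other and of the fair bits $Z_k$, and
  $P(K_i=k)=k^{-\alpha}/\zeta(\alpha)$ for an $\alpha>1$. Let
  \begin{align}
    \label{Code}
    f(k,z):=b(k)z2\in\klam{0,1,2}^*,
  \end{align}
  where $b(k)$ is the binary expansion of $k$ without its leading
  digit, and let $\nu$ be the distribution of
  $...f(X_0)\bm{.}f(X_1)f(X_2)...$, the dot preceding position $1$.
  The measure $\nu$ is asymptotically mean stationary (AMS)
  \cite{GrayKieffer80}, i.e., the stationary mean $\bar\nu:=\lim_n
  n^{-1}\sum_{i=0}^{n-1}\nu\circ T^{-i}$ exists setwise. A process
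  with distribution $\bar\nu$ is called the \emph{encoded Santa Fe
    process}.
\end{example}

The theory of variable-length coding in \cite{Debowski10} was
developed to prove Proposition 1.4 of that paper. It asserts that the
encoded Santa Fe process is a finite-energy text with
\begin{align}
  \label{PowerLaw}
  \liminf_{n\to\infty} n^{-\beta}\abs{U_\delta(n)}>0,
  \qquad \delta\in(1/2,1),
\end{align}
for $\beta=1/\alpha$, provided that $\zeta(\alpha)>4$, i.e.,
$\beta>0.7728...$. Such texts matter because they satisfy the premise
of the theorem about facts and words \cite[Theorem 1]{Debowski11}.

Later work gave the growth of mutual information for this process for
all $\beta\in(0,1)$ \cite{Debowski12}, simpler ternary encodings known
as Oracle processes \cite{Debowski20}, and an invertible form of the
coding \cite{Debowski24}. The finite-alphabet examples in these papers
describe a fact by writing its address next to its value. The general
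upper bound known to us is $\abs{U_\delta(n)}=o(n)$, which follows
from \cite[Theorem 8]{Debowski11}. As far as we know, the set of
possible growth rates has not been determined.

We obtain the following results:
\begin{enumerate}
\item The learning times of every text satisfy a Kraft-type
  inequality, so that $\sum_n\abs{U_\delta(n)}/n^2<\infty$ (Section
  \ref{secKraft}).
\item For every text, the largest amount of information that the
  $n$-th letter adds about a single fact is square summable in $n$
  (Section \ref{secGain}).
\item The encoded Santa Fe process has $(K,c)$-energy for some $K$
  exactly when $\max\{2^{-\alpha},\zeta(\alpha)^{-1/2}\}\le c<1$.
  Hence \cite[Proposition 1.4]{Debowski10} holds for all $\alpha>1$
  (Section \ref{secSantaFe}).
\item A coding that writes no addresses yields finite-energy texts in
  which the learning of each fact can be tuned separately (Section
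  \ref{secFrames}).
\end{enumerate}

Items 1, 2, and 4 lead to our main result. Let $\mathcal{T}(D,c)$ be
the class of texts over $D$ letters that have $(K,c)$-energy for some
$K$ and whose facts generate the whole shift-invariant $\sigma$-field,
up to null sets.

\begin{proposition}
  \label{theoMain}
  Fix an integer $D\ge 2$ and $c\in(1/D,1)$.
  \begin{enumerate}
  \item[(i)] Let $\delta\in(1/2,1)$ and let
    $g:\mathbb{N}\to\mathbb{N}$ be nondecreasing and unbounded. The
    following are equivalent:
    \begin{enumerate}
    \item[(A1)] $\sum_n g(n)/n^2<\infty$;
    \item[(A2)] some text satisfies
      $\liminf_n \abs{U_\delta(n)}/g(n)>0$;
    \item[(A3)] some text in $\mathcal{T}(D,c)$ satisfies
      $\abs{U_\delta(n)}=g(n)$ for all large $n$;
    \item[(A4)] some text in $\mathcal{T}(D,c)$ satisfies $p_k(n)=1$
      for all large $n$ and all $k\le g(n)$.
    \end{enumerate}
  \item[(ii)] For any $g:\mathbb{N}\to(0,\infty)$, the following are
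    equivalent:
    \begin{enumerate}
    \item[(B1)] $g\sim G$ for a nondecreasing unbounded
      $G:\mathbb{N}\to(0,\infty)$ such that
      \begin{align}
        \label{TwoSeries}
        \sum_{n=1}^\infty\frac{G(n)}{n^2}<\infty
        \quad\text{and}\quad
        \sum_{n=1}^\infty\kwad{\log\frac{G(n+1)}{G(n)}}^2<\infty;
      \end{align}
    \item[(B2)] some text satisfies $\abs{U_\delta(n)}\sim g(n)$ for
      two distinct values of $\delta\in(1/2,1)$;
    \item[(B3)] there are a text in $\mathcal{T}(D,c)$ and functions
      $g_-\sim g_+\sim g$ such that, for all large $n$, we have
      $p_k(n)=1$ if $k\le g_-(n)$ and $p_k(n)=1/2$ if $k>g_+(n)$.
    \end{enumerate}
  \item[(iii)] For each $\delta\in(1/2,1)$,
    \begin{align}
      \label{Capacity}
      \sup_{\mathcal{T}(D,c)}\ \sum_{k=1}^\infty\frac{1}{t_k(\delta)}
      =\frac{\log(cD)}{\log 2-\eta(\delta)}.
    \end{align}
  \end{enumerate}
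\end{proposition}

The proof is completed in Section \ref{secProof}. Condition (B3) gives
$\abs{U_\delta(n)}\sim g(n)$ for all $\delta$ at once. Thus a binary
finite-energy text can describe $(1+o(1))n^\beta$ facts for any
$\beta\in(0,1)$, or $(1+o(1))n/(\log n)^{\gamma}$ facts for any
$\gamma>1$, whereas no text can do so for $\gamma=1$. The rates with
$1<\gamma\le 2$ are out of reach of the code (\ref{Code}), whatever the
common distribution of the independent addresses (Proposition
\ref{theoAddress}). The range of $c$ cannot be enlarged either, since
no text has $(K,1/D)$-energy (Proposition \ref{theoKraft}).

Several of our tools have precedents in other areas. The telescoping
argument of Section \ref{secKraft} adapts the converse theorems for
priority encoding and multilevel diversity coding
\cite{AlbaneseOthers96,RocheYeungHau97,JiangMarukalaLiu11} and for
harmonic broadcasting \cite{EngebretsenSudan06}. Placing messages on
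disjoint progressions with dyadic periods is standard in broadcast
scheduling \cite{BarNoyLadner03} and in Toeplitz sequences
\cite{JacobsKeane69}. Related ergodic processes over an infinite
alphabet appear in \cite{Debowski23}. The use of one message as a key
for others is known from secure coding \cite{GuoOthers20}. We know of
no precedent for Section \ref{secGain} or for the second condition in
(\ref{TwoSeries}).

\section{Learning times and a Kraft inequality}
\label{secKraft}

Let $H$ and $I$ denote entropy and mutual information, and let
$h:=\lim_n H(Y^n)/n$ be the entropy rate of a text. We use their
textbook properties \cite{CoverThomas91}. In particular, if $Z$ is a
finite tuple of facts, then both $H(Y^n|Z)/n$ and $H(Y_n|Y^{n-1},Z)$
are nonincreasing in $n$, by conditional stationarity.

\begin{proposition}
  \label{theoKraft}
  For every text and every $\delta\in(1/2,1)$,
  \begin{align}
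    \label{Kraft}
    \sum_{n=1}^\infty\frac{\abs{U_\delta(n)}}{n(n+1)}
    =\sum_{k=1}^\infty\frac{1}{t_k(\delta)}
    \le\frac{H(Y_1)-h}{\log 2-\eta(\delta)}.
  \end{align}
  If the text uses $D$ letters and has $(K,c)$-energy, then
  $H(Y_1)-h\le\log(cD)$.
  \\
  Remark: \emph{The sums are positive, so necessarily $c>1/D$.}
\end{proposition}
\begin{proof}
  The equality follows from $1/t=\sum_{n\ge t}1/(n(n+1))$. Take any
  $m$ facts and renumber them so that their learning times satisfy
  $t_0:=1\le t_1\le...\le t_m$. Put $\Phi_k(n):=H(Y^n|Z^k)/n$. This
  function is nonincreasing in $n$, and it tends to $h$ because
  $0\le H(Y^n)-H(Y^n|Z^k)\le k\log 2$. By the independence of the facts
  and the Fano inequality,
  \begin{align*}
    I(Z_k;Y^{t_k}|Z^{k-1})\ge\log 2-H(Z_k|Y^{t_k})
    \ge\log 2-\eta(\delta).
  \end{align*}
  Consequently,
  \begin{align*}
    \frac{\log 2-\eta(\delta)}{t_k}
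    \le \Phi_{k-1}(t_k)-\Phi_k(t_k)
    \le \Phi_{k-1}(t_{k-1})-\Phi_k(t_k).
  \end{align*}
  The right-hand sides add up to $\Phi_0(1)-\Phi_m(t_m)\le H(Y_1)-h$,
  which proves (\ref{Kraft}). Finally, $H(Y_1)\le\log D$, and
  (\ref{FE}) with an empty $u$ yields $h\ge-\log c$.
\end{proof}

\section{Square summability of information gains}
\label{secGain}

Inequality (\ref{Kraft}) limits how early facts can be learned. A
second restriction limits how abruptly this can happen. Define
\begin{align*}
  \psi(n):=\sup_{k\in\mathbb{N}} I(Z_k;Y_n|Y^{n-1})\in[0,\log 2].
\end{align*}
For a fixed $k$, the gains $I(Z_k;Y_n|Y^{n-1})$ are summable, but the
supremum may select a different fact for each $n$.

\begin{proposition}
  \label{theoGain}
  For every text,
  \begin{align*}
    \sum_{n=1}^\infty\psi(n)^2\le 18\kwad{H(Y_1)-h}.
  \end{align*}
\end{proposition}
\begin{proof}
  The numbers $h_n:=H(Y_n|Y^{n-1})$ decrease to $h$. Fix $k$ and write
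  $i(n):=I(Z_k;Y_n|Y^{n-1})=h_n-H(Y_n|Y^{n-1},Z_k)$. Both terms of this
  difference are nonincreasing, so
  \begin{align*}
    i(m)\ge i(n)-(h_n-h_{n+s}),\qquad n\le m\le n+s.
  \end{align*}
  Sum over these $m$, use $\sum_m i(m)\le\log 2<1$, and take the
  supremum over $k$. This gives $h_n-h_{n+s}\ge\psi(n)-1/(s+1)$. If
  $\psi(n)>0$, put $s(n):=\floor{2/\psi(n)}\ge 2$ and
  $J_n:=\klam{n,...,n+s(n)-1}$. Then
  \begin{align}
    \label{Drop}
    \sum_{m\in J_n}(h_m-h_{m+1})\ge\psi(n)/2.
  \end{align}

  Consider a finite set of indices with $\psi(n)>0$. Select an index
  $n$ with the largest $\psi(n)$, discard all $m$ such that $J_m$ meets
  $J_n$, including $n$ itself, and repeat until nothing is left. The
  selected intervals are disjoint. By (\ref{Drop}), the sum of
  $\psi(n)$ over the selected $n$ is thus at most $2(h_1-h)$.

  Suppose that $m\ne n$ is discarded when $n$ is selected. Then
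  $\psi(m)\le\psi(n)$, and hence
  $\abs{m-n}<\max\klam{s(m),s(n)}=s(m)\le 2/\psi(m)$. So the sum of
  $\psi(m)^2$ over the indices discarded in that step is at most
  \begin{align*}
    \psi(n)^2+2\int_0^\infty\min\klam{\psi(n),2/x}^2dx
    =\psi(n)^2+8\psi(n)\le 9\psi(n).
  \end{align*}
  Adding over the steps bounds every finite partial sum by
  $18(h_1-h)$.
\end{proof}

The function $\psi$ links the sets $U_\delta(n)$ at different
confidence levels.

\begin{lemma}
  \label{theoLevels}
  Let $1/2<\delta_0<\delta_1<1$ and $m<n$. If
  $\sum_{i=m+1}^n\psi(i)\le 2(\delta_1-\delta_0)^2$, then
  $U_{\delta_1}(n)\subset U_{\delta_0}(m)$.
\end{lemma}
\begin{proof}
  For $\pi_n:=P(Z_k=1|Y^n)$ we have $p_k(n)=1/2+\sred\abs{\pi_n-1/2}$.
  By the Cauchy-Schwarz and Pinsker inequalities and the chain rule,
  \begin{align*}
    2\kwad{p_k(n)-p_k(m)}^2\le 2\sred(\pi_n-\pi_m)^2
    \le I(Z_k;Y^n|Y^m)\le\sum_{i=m+1}^n\psi(i).
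  \end{align*}
  Hence $p_k(m)\ge p_k(n)-(\delta_1-\delta_0)$.
\end{proof}

\begin{corollary}
  \label{theoSmooth}
  Suppose that a text satisfies
  $\abs{U_{\delta_0}(n)}\sim\abs{U_{\delta_1}(n)}$ for some
  $1/2<\delta_0<\delta_1<1$. Then $\abs{U_{\delta_1}(n)}\sim G(n)$ for
  a nondecreasing unbounded $G:\mathbb{N}\to(0,\infty)$ that satisfies
  (\ref{TwoSeries}).
\end{corollary}
\begin{proof}
  The function $u(n):=\abs{U_{\delta_1}(n)}$ is nondecreasing,
  unbounded, and finite by (\ref{Kraft}). Put
  $\kappa:=2(\delta_1-\delta_0)^2$ and
  $\Psi(n):=\sum_{i=1}^n(\psi(i)+1/i)$. The function $\Psi$ increases
  to infinity. Its increments are square summable by Proposition
  \ref{theoGain}, so they tend to zero. We can therefore choose
  $n_1<n_2<...$ such that $u(n_1)\ge 1$ and
  \begin{align*}
    \kappa/2\le\Psi(n_{j+1})-\Psi(n_j)\le\kappa .
  \end{align*}
  Lemma \ref{theoLevels} yields
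  \begin{align}
    \label{Ratio}
    1\le\frac{u(n_{j+1})}{u(n_j)}
    \le\frac{\abs{U_{\delta_0}(n_j)}}{\abs{U_{\delta_1}(n_j)}}\to 1.
  \end{align}
  On each interval $[n_j,n_{j+1}]$, let $\log G(n)$ be the affine
  function of $\Psi(n)$ that agrees with $\log u(n)$ at both ends. For
  $n<n_1$, put $G(n):=u(n_1)$. Then $G$ is nondecreasing, and $G\sim u$
  by (\ref{Ratio}). Hence the first series in (\ref{TwoSeries})
  converges by (\ref{Kraft}). The slopes of the affine functions are at
  most $(2/\kappa)\log(u(n_{j+1})/u(n_j))$, so they are bounded. Thus
  the increments of $\log G$ are dominated by a constant multiple of
  those of $\Psi$, and the second series converges too.
\end{proof}

\section{Finite energy of the encoded Santa Fe process}
\label{secSantaFe}

In this section we examine what the code (\ref{Code}) can achieve.
Allow the independent addresses in Example \ref{exSantaFe} to have any
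common distribution $\omega_k:=P(K_i=k)>0$. Put
$l_k:=\abs{f(k,z)}=\floor{\log_2 k}+2$ and $L:=\sum_k\omega_kl_k$. The
average codeword length converges to $L$ almost surely.

We recall the consequence of \cite[Propositions 2.3 and 2.7 and
Section 6]{Debowski10} for this case. If $L<\infty$, then $\nu$ is AMS
and $\bar\nu$ is the distribution of
\begin{align}
  \label{Biased}
  (Y_i)_{i\in\mathbb{Z}}=T^N\okra{...f(\bar K_0,Z_{\bar K_0})\bm{.}
    f(\bar K_1,Z_{\bar K_1})f(\bar K_2,Z_{\bar K_2})...}.
\end{align}
Here $P(\bar K_1=k,N=j)=\omega_k/L$ for $0\le j<l_k$, the other
$\bar K_i$ have distribution $\omega$, and the pair $(\bar K_1,N)$,
the other $\bar K_i$, and the $Z_k$ are all independent. Restricting
to $N=0$ shows that $\bar\nu\ge\nu/L$. The process (\ref{Biased}) is a
text, since $Z_k$ is almost surely the only $z$ for which $2b(k)z2$
occurs in it.

\begin{proposition}
  \label{theoSantaFe}
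  Let $\alpha>1$ and
  $c_\alpha:=\max\{2^{-\alpha},\zeta(\alpha)^{-1/2}\}<1$. The encoded
  Santa Fe process has $(K,c)$-energy for some $K$ if and only if
  $c\in[c_\alpha,1)$. It satisfies (\ref{PowerLaw}) with
  $\beta=1/\alpha$.
  \\
  Remark: \emph{The assumption $\zeta(\alpha)>4$ of \cite{Debowski10}
    amounts to $c_\alpha<1/2$. It was needed there only for finite
    energy. We include a proof of (\ref{PowerLaw}) for completeness.}
\end{proposition}
\begin{proof}
  Write $\zeta=\zeta(\alpha)$. Let $\nu_z$ be $\nu$ conditioned on
  $(Z_k)_{k\in\mathbb{N}}=z$. Under $\nu_z$, the codewords are
  independent and identically distributed. Let $\pi(u)$ be the
  probability that a codeword begins with $u$. A whole codeword $w$ has
  an address $k\ge 2^{\abs{w}-2}$, so
  \begin{align}
    \label{Whole}
    \pi(w)\le\zeta^{-1}2^{-\alpha(\abs{w}-2)}\le c_\alpha^{\abs{w}}.
  \end{align}
  At most $2^j$ codewords of length $\abs{u}+j$ begin with $u$.
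  Moreover, if $\pi(u)>0$, then $u$ is a binary string or a whole
  codeword, and in both cases it begins a codeword with an address
  $k<2^{\abs{u}+1}$. For such $u$ we obtain
  \begin{align*}
    \zeta^{-1}2^{-\alpha(\abs{u}+1)}\le\pi(u)
    \le\zeta^{-1}\sum_{j=0}^\infty 2^j2^{-\alpha(\abs{u}+j-2)}.
  \end{align*}
  Therefore, with $C:=8^\alpha/(1-2^{1-\alpha})$, all strings $u$ and
  $v$ satisfy
  \begin{align}
    \label{Part}
    \pi(uv)\le C2^{-\alpha\abs{v}}\pi(u)\le Cc_\alpha^{\abs{v}}\pi(u).
  \end{align}

  Now $\nu_z([u])$ is the product of the values of $\pi$ on the pieces
  obtained by cutting $u$ after each letter $2$. Appending $v$ prolongs
  the last, possibly empty, piece, and then adds some whole codewords
  and at most one unfinished piece. Hence (\ref{Whole}) and
  (\ref{Part}) give $\nu_z([uv])\le C^2c_\alpha^{\abs{v}}\nu_z([u])$.
  Integration over $z$ gives the same for $\nu$. Applying it to the
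  strings $su$ and summing over $s\in\mathbb{Y}^i$ gives it for
  $\nu\circ T^{-i}$, and so for $\bar\nu$.

  Conversely, we have $f(1,0)=02$ and $b(2^n)=0^n$. Thus
  $\bar\nu\ge\nu/L$ implies
  \begin{align*}
    \bar\nu([(02)^n])\ge\frac{\zeta^{-n}}{2L},
    \qquad
    \bar\nu([0^n])\ge\frac{2^{-\alpha n}}{\zeta L},
  \end{align*}
  which excludes $c<c_\alpha$.

  Finally, let $m:=\floor{n/(2L)}$. With probability tending to $1$,
  the block $Y^n$ in (\ref{Biased}) contains the codewords numbered
  $2,...,m+1$ together with the preceding letter $2$. One of these
  codewords has address $k$ with probability at least
  $1-e^{-m\omega_k}$. For a suitable $\epsilon>0$ and large $n$, this
  exceeds $(1+\delta)/2$ for all $k\le\epsilon n^{1/\alpha}$. Hence
  (\ref{PowerLaw}) holds.
\end{proof}

Writing the addresses costs a logarithmic factor in comparison with
(\ref{Kraft}).

\begin{proposition}
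  \label{theoAddress}
  Suppose that $\nu$ is AMS for an address distribution $\omega$. Then
  $L<\infty$, and the text (\ref{Biased}) satisfies, with
  $0\log 0:=0$,
  \begin{align*}
    \sum_{n=1}^\infty
    \frac{\abs{U_\delta(n)}\log\abs{U_\delta(n)}}{n^2}<\infty,
    \qquad\delta\in(1/2,1).
  \end{align*}
\end{proposition}
\begin{proof}
  If $L=\infty$, then $\nu$, and hence $\bar\nu$, is concentrated on
  the shift-invariant set of sequences in which the letter $2$ occurs
  but has limiting frequency zero. By the ergodic theorem, this set is
  null for every stationary measure. So $L<\infty$.

  The block $Y^n$ meets at most the first $n$ codewords. Given that
  none of them has address $k$, it is independent of $Z_k$, which is
  still a fair bit. Hence $2p_k(n)-1\le\omega_kl_k/L+n\omega_k$. Since
  $\omega_kl_k\to 0$, we obtain $1/t_k(\delta)=O(\omega_k)$. Thus
  \begin{align*}
    \sum_{n=1}^\infty\frac{\log(\abs{U_\delta(n)}!)}{n(n+1)}
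    \le\sum_{n=1}^\infty\sum_{k\in U_\delta(n)}\frac{\log k}{n(n+1)}
    =\sum_{k=1}^\infty\frac{\log k}{t_k(\delta)}<\infty.
  \end{align*}
  The claim follows from $(m!)^2\ge m^m$.
\end{proof}

\section{Fixed-length coding without addresses}
\label{secFrames}

We now construct texts in which the address of a fact is implied by
its position, and the position can be read from a clock running in the
text. The construction has the following parameters:
\begin{itemize}
\item integers $r\ge 5$ and $1\le a\le r(r-1)$, with $M:=r^2+r+6$;
\item integers $m_k\ge 1$ such that $\sum_{k=1}^\infty 2^{-m_k}\le 1$;
\item delays $d_k\ge 0$, where $d_k$ is a multiple of $2^{m_k}$;
\item intensities $\theta_k\in(0,1]$;
\item a measurable map
  $S:\klam{0,1}^{\mathbb{N}}\to\mathbb{Y}^{r(r-1)-a}$.
\end{itemize}
Take the following independent random variables, where
$i\in\mathbb{Z}$: fair bits $W=(W_k)_{k\in\mathbb{N}}$, fair bits
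$\xi_i$, variables $V_i$ uniform on $[0,1]$, noise strings $\Gamma_i$
uniform on $\mathbb{Y}^a$, an offset $N$ uniform on
$\klam{0,...,M-1}$, and a $2$-adic integer $\Theta$ with independent
fair digits.

By the converse to the Kraft inequality, there is a prefix-free binary
code with word lengths $m_k$. We say that an index $i$ belongs to
\emph{channel} $k$ if the expansion of $\Theta+i$, read from the least
significant digit, begins with the $k$-th word. The channels are
disjoint, and channel $k$ is a uniformly distributed residue class
modulo $2^{m_k}$. For $i$ in channel $k$, put
\begin{align}
  \label{Pad}
  E_i:=\mathbf{1}_{\klam{V_i\le\theta_k}},
  \qquad
  R_i:=\xi_{i-d_k}\oplus E_iW_k,
\end{align}
where $\oplus$ is addition modulo $2$. For $i$ in no channel, put
$E_i:=R_i:=0$. The clock bit $C_i$ is the parity of the largest $j$
such that $2^j$ divides $\Theta+i$. It is defined almost surely.

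Cut the string $S(W)\Gamma_i$ into $r$ pieces $A_{i1},...,A_{ir}$ of
length $r-1$. The $i$-th \emph{frame} is the string
\begin{align*}
  F_i:=0^r\,1\,C_i\,\xi_i\,E_i\,R_i\,1\,
  A_{i1}\,1\,A_{i2}\,1\,...\,A_{ir}\,1
\end{align*}
of length $M$, and our process is
\begin{align}
  \label{DefY}
  (Y_i)_{i\in\mathbb{Z}}:=T^N(...F_{-1}F_0\bm{.}F_1F_2...).
\end{align}
The string $0^r$ occurs only at the beginnings of frames. The frames
of channel $k$ recur every $\Pi_k:=2^{m_k}M$ letters.

\begin{lemma}
  \label{theoClock}
  If $n\ge 3\Pi_k$, then $Y^n$ determines the frame boundaries and
  which of the frames belong to channel $k$.
\end{lemma}
\begin{proof}
  The block contains at least $3\cdot 2^{m_k}-1\ge 2^{m_k+1}$
  consecutive whole frames, which are located by the strings $0^r$. We
  find the residues of $\Theta+i$ modulo $2^j$ for these frames by
  induction on $j\le m_k$, the case $j=0$ being trivial.

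  Suppose that they are known for a $j<m_k$, and consider the whole
  frames for which $2^j$ divides $\Theta+i$. One of them has
  $\Theta+i\equiv 2^{j+1}$ modulo $2^{j+2}$, so its clock bit differs
  from the parity of $j$. Conversely, if the clock bit of any of them
  differs from the parity of $j$, then $2^{j+1}$ divides $\Theta+i$.
  Finding one such frame determines all residues modulo $2^{j+1}$.
\end{proof}

\begin{proposition}
  \label{theoClass}
  If $a\ge M\log_D(1/c)$, then the process (\ref{DefY}) with facts
  $(W_k)_{k\in\mathbb{N}}$ belongs to $\mathcal{T}(D,c)$.
  \\
  Remark: \emph{The same then holds for any independent fair bits
    $(Z_k)_{k\in\mathbb{N}}$ that generate the same $\sigma$-field as
    $W$. The ergodic components of (\ref{DefY}) are not mixing, because
    of the periodic frames.}
\end{proposition}
\begin{proof}
  The map $\Theta\mapsto\Theta+1$ is measure preserving and ergodic,
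  and so is its product with the mixing shift of
  $(\xi_i,V_i,\Gamma_i)_{i\in\mathbb{Z}}$. Given $W$, the process
  $(F_i)_{i\in\mathbb{Z}}$ is a factor of this product, hence it is
  stationary and ergodic. The uniform offset makes (\ref{DefY})
  stationary given $W$.

  A shift-invariant event of (\ref{DefY}) is a shift-invariant event of
  $(F_i)_{i\in\mathbb{Z}}$. It therefore has probability $0$ or $1$
  given $W$, so it belongs to $\sigma(W)$ up to a null set. Conversely,
  $W_k=1$ holds almost surely if and only if some $i$ in channel $k$
  has $E_i=1$ and $R_i\ne\xi_{i-d_k}$. By Lemma \ref{theoClock}, this
  is a shift-invariant property of (\ref{DefY}).

  To verify (\ref{FE}), condition on all underlying variables except
  the strings $\Gamma_i$. The letters $Y_i$ are then independent, and
  each is constant or uniform on $\mathbb{Y}$. Any $\abs{v}$
  consecutive letters include at least $a\floor{\abs{v}/M}$ uniform
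  ones. So the conditional measure satisfies (\ref{FE}) with $K=D^a$
  and with $D^{-a/M}\le c$ in place of $c$. Integration preserves this
  inequality.
\end{proof}

Next we compute how the bits $W_k$ are learned. For $i$ in channel
$k$, call the stretch of (\ref{DefY}) from the letter $\xi_{i-d_k}$ to
the letter $R_i$ a \emph{$k$-span}. It has length $\ell_k:=Md_k+3$ and
contains the letter $E_i$. Let $\Lambda_k(n)$ be the number of
$k$-spans inside $Y^n$. This is the number of points in $[\ell_k,n]$
of a uniformly distributed residue class modulo $\Pi_k$. In
particular,
\begin{align}
  \label{Spans}
  \Lambda_k(n)=0\ \text{ for } n<\ell_k,
  \qquad
  \Lambda_k(n)\ge 1\ \text{ for } n\ge\ell_k+\Pi_k-1.
\end{align}
With the convention $0^0:=1$, put
\begin{align*}
  q_k(n):=1-\tfrac12\sred\kwad{(1-\theta_k)^{\Lambda_k(n)}}.
\end{align*}

\begin{proposition}
  \label{theoCurve}
  Suppose that $a=r(r-1)$, so that the string $S(W)$ is empty.
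  \begin{enumerate}
  \item[(i)] If $n\ge 3\Pi_k$, then some function of $Y^n$ equals $W_k$
    with probability $q_k(n)$.
  \item[(ii)] Let $Z=W_k$, or $Z=W_k\oplus W_j$ with $j\ne k$. For
    every $n$, no function of $Y^n$ equals $Z$ with probability greater
    than $q_k(n)$.
  \end{enumerate}
\end{proposition}
\begin{proof}
  Let $B$ be the event that $Y^n$ contains a $k$-span, ending in frame
  $i$ say, with $E_i=1$. It depends only on $\Theta$, $N$, and the
  $V_i$, and we have $q_k(n)=P(B)+P(B^c)/2$.

  (i) By Lemma \ref{theoClock}, the $k$-spans inside $Y^n$ can be
  located. On $B$ we read $W_k$ from (\ref{Pad}). Otherwise we guess
  $0$.

  (ii) Condition on all underlying variables except $W_k$ and the
  $\xi_i$, and suppose that $B$ fails. Let $\mathcal{J}$ be the set of
  those $i$ in channel $k$ for which $E_i=1$ and the letter $R_i$ lies
  in $Y^n$. This set is fixed by the conditioning. For
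  $i\in\mathcal{J}$, the letter $\xi_{i-d_k}$ lies outside $Y^n$.

  Flip $W_k$ and all $\xi_{i-d_k}$ with $i\in\mathcal{J}$. This
  involution preserves the conditional distribution and flips $Z$. Each
  delay is a multiple of the period of its channel, so $\xi_{i-d_k}$
  enters no $R_{i'}$ with $i'\ne i$. In $R_i$, $i\in\mathcal{J}$, the
  two flips cancel. The remaining letters that involve $W_k$ lie
  outside $Y^n$. Hence $Y^n$ is unchanged, and any function of $Y^n$
  equals $Z$ with conditional probability at most $1/2$.
\end{proof}

\section{Texts with a prescribed number of facts}
\label{secProof}

It remains to choose the parameters. In parts (i) and (ii) we take
$a=r(r-1)$, with $r$ so large that $a\ge M\log_D(1/c)$. This is
possible because $c>1/D$. For $w\ge 6M$, let $m(w)\ge 1$ be the integer
such that
\begin{align*}
  \frac{w}{6M}<2^{m(w)}\le\frac{w}{3M}.
\end{align*}
Thus the choice $m_k=m(w)$ gives $3\Pi_k\le w$ and $2^{-m_k}<6M/w$. By
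(\ref{Spans}) and Proposition \ref{theoCurve}(i), if $d_k=0$ and
$\theta_k=1$, then $W_k$ is almost surely a function of $Y^{3\Pi_k}$.

\begin{proofof}{Proposition \ref{theoMain}}

  \smallskip\noindent\emph{Part (i).} Each of (A3) and (A4) implies
  (A2), and (A2) implies (A1) by Proposition \ref{theoKraft}. Assume
  (A1) and put $\tau_k:=\min\klam{n:g(n)\ge k}$. Then
  \begin{align*}
    \sum_{k=1}^\infty\frac{1}{\tau_k}
    =\sum_{n=1}^\infty\frac{g(n)}{n(n+1)}<\infty.
  \end{align*}
  Choose $k_0$ with $\sum_{k>k_0}6M/\tau_k\le 1/2$. Put $m_k:=k+1$ for
  $k\le k_0$ and $m_k:=m(\tau_k)$ for $k>k_0$, so that
  $\sum_k 2^{-m_k}\le 1$. Let $d_k:=0$ and $Z_k:=W_k$ for all $k$. By
  Proposition \ref{theoClass}, the text belongs to $\mathcal{T}(D,c)$
  for any intensities.

  If all $\theta_k=1$, then $p_k(\tau_k)=1$ for $k>k_0$, and the first
  $k_0$ facts are determined by all sufficiently long blocks. This
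  proves (A4).

  For (A3), keep $\theta_k=1$ for $k\le k_0$. For $k>k_0$, we have
  $\Lambda_k(\tau_k)\ge 1$. So $q_k(\tau_k)$ is a polynomial in
  $\theta_k$ that equals $1/2$ at $0$ and $1$ at $1$. Choose
  $\theta_k\in(0,1)$ with $q_k(\tau_k)=\delta$. Since
  $\Lambda_k(\tau_k)>\Lambda_k(\tau_k-1)$ with probability $1/\Pi_k$,
  we have $q_k(\tau_k-1)<\delta$. Proposition \ref{theoCurve} now gives
  $t_k(\delta)=\tau_k$. Hence $U_\delta(n)=\klam{1,...,g(n)}$ for all
  large $n$.

  \smallskip\noindent\emph{Part (ii).} Clearly (B3) implies (B2), and
  (B2) implies (B1) by Corollary \ref{theoSmooth}. Assume (B1). We
  first find integers $n_1<n_2<...$ such that
  \begin{align}
    \label{Grid}
    \frac{G(n_{j+1})}{G(n_j)}\to 1
    \quad\text{and}\quad
    \sum_{j=1}^\infty\frac{1}{w_j}<\infty,
    \quad\text{where } w_j:=n_{j+1}-n_j.
  \end{align}
  For $n\ge 2$, put
  \begin{align*}
    e(n):=\log\frac{G(n)}{G(n-1)},
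    \qquad
    \epsilon(n):=\Big(\sum_{i\ge n}e(i)^2\Big)^{1/4},
    \qquad
    x(n):=\frac{e(n)}{\epsilon(n)}.
  \end{align*}
  Since $G$ is unbounded, $\epsilon(n)$ is positive and
  $\sum_n x(n)=\infty$. Moreover, $\epsilon(n)$ decreases to zero and
  $x(n)^2\le 2[\epsilon(n)^2-\epsilon(n+1)^2]$, so
  $\sum_n x(n)^2<\infty$. Let $n_1:=1$, and let $n_{j+1}$ be the least
  $n$ such that $\sum_{i=n_j+1}^{n}x(i)\ge 1$. Then minimality and the
  Cauchy-Schwarz inequality give, respectively,
  \begin{align*}
    \log\frac{G(n_{j+1})}{G(n_j)}
    \le\epsilon(n_j+1)\Big(1+\sup_i x(i)\Big),
    \qquad
    \frac{1}{w_j}\le\sum_{i=n_j+1}^{n_{j+1}}x(i)^2.
  \end{align*}
  This proves (\ref{Grid}).

  We now split the facts into groups and hide each group behind one
  key bit, which becomes readable between times $n_j$ and $n_{j+1}$.
  Put $\tau_k:=\min\klam{n:G(n)\ge k}$. As before,
  $\sum_k 1/\tau_k<\infty$. Choose $j_0$ such that
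  \begin{align}
    \label{Budget}
    \sum_{k>G(n_{j_0})}\frac{6M}{\tau_k}
    +\sum_{j\ge j_0}\frac{6M}{w_j}\le\frac12 .
  \end{align}
  For $j\ge j_0$, let
  $I_j:=\klam{k\in\mathbb{N}:G(n_j)<k\le G(n_{j+1})}$, and let
  $k_j:=\min I_j$ if $I_j$ is nonempty. Set all $\theta_k:=1$ and
  proceed as follows:
  \begin{itemize}
  \item For $k\le G(n_{j_0})$, put $m_k:=k+1$, $d_k:=0$, and
    $Z_k:=W_k$.
  \item For $k=k_j$, put $m_k:=m(w_j)$ and $Z_k:=W_k$, and let $d_k$ be
    the least multiple of $2^{m_k}$ with $Md_k\ge n_j$.
  \item For $k\in I_j\setminus\klam{k_j}$, put $m_k:=m(\tau_k)$,
    $d_k:=0$, and $Z_k:=W_k\oplus W_{k_j}$.
  \end{itemize}
  By (\ref{Budget}), $\sum_k 2^{-m_k}\le 1$. The passage from the $W_k$
  to the $Z_k$ is a bijection of $\klam{0,1}^{I_j}$ in each group. So
  the $Z_k$ are independent fair bits that generate $\sigma(W)$, and
  the text belongs to $\mathcal{T}(D,c)$.

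  For $k=k_j$, we have $\ell_k>n_j$, and thus $q_k(n_j)=1/2$.
  Proposition \ref{theoCurve}(ii), applied to channel $k_j$, yields
  \begin{align}
    \label{Hidden}
    p_k(n_j)=1/2,\qquad k\in I_j.
  \end{align}
  Again for $k=k_j$, we have $3\Pi_k\le w_j\le n_{j+1}$ and
  \begin{align*}
    \ell_k+\Pi_k-1\le n_j+2\Pi_k+1\le n_{j+1}.
  \end{align*}
  By (\ref{Spans}) and Proposition \ref{theoCurve}(i), the block
  $Y^{n_{j+1}}$ determines $W_{k_j}$. It also determines $W_k$ for the
  other $k\in I_j$, because $3\Pi_k\le\tau_k\le n_{j+1}$. Hence
  \begin{align}
    \label{Known}
    p_k(n_{j+1})=1,\qquad k\in I_j.
  \end{align}
  The finitely many facts with $k\le G(n_{j_0})$ are determined by all
  sufficiently long blocks. In view of (\ref{Grid}), (\ref{Hidden}),
  and (\ref{Known}), condition (B3) holds with $g_-(n):=G(n_j)$ and
  $g_+(n):=G(n_{j+1})$ for $n_j\le n<n_{j+1}$.

  \smallskip\noindent\emph{Part (iii).} The upper bound is Proposition
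  \ref{theoKraft}. For the lower bound, fix $\rho>\log 2-\eta(\delta)$.
  By the rate-distortion theorem for a fair binary source
  \cite[Chapter 13]{CoverThomas91}, for every large $J$ there is a map
  $\phi:\klam{0,1}^J\to\klam{0,1}^J$ with at most $e^{\rho J}$ values
  such that the expected fraction of coordinates on which $\phi(W^J)$
  and $W^J$ agree is at least $\delta$.

  Take a large $r$ and $a:=\ceil{M\log_D(1/c)}$. Put $m_k:=k$,
  $d_k:=0$, $\theta_k:=1$, and $Z_k:=W_k$. Let $J$ be the largest
  integer such that $Je^{\rho J}\le D^{r(r-1)-a}$. Then
  $J/M\to\log(cD)/\rho$ as $r\to\infty$. Let $Q$ be a uniformly
  distributed cyclic shift of $J$ coordinates, realized as a function
  of $(W_k)_{k>J}$. The string
  \begin{align*}
    \hat W:=Q^{-1}\phi(QW^J)
  \end{align*}
  takes at most $Je^{\rho J}$ values, so we may let $S(W)$ be an
  injective encoding of it. Averaging over $Q$ shows that
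  $P(\hat W_k=W_k)\ge\delta$ for each $k\le J$.

  The resulting text belongs to $\mathcal{T}(D,c)$ by Proposition
  \ref{theoClass}. The block $Y^{M+r}$ contains the string $0^r$ and a
  letter from every position within a frame. Since $S(W)$ is the same
  in all frames, this block determines $\hat W$. Thus
  $\sum_k 1/t_k(\delta)\ge J/(M+r)$. Letting $r\to\infty$ and then
  $\rho\to\log 2-\eta(\delta)$ proves (\ref{Capacity}).
\end{proofof}

\begin{example}
  The second condition in (\ref{TwoSeries}) cannot be relaxed to
  $G(n+1)/G(n)\to 1$. Let $g(1)=1$, let $g$ grow by the factor
  $2^{1/j}$ in each of the $j$ steps from $4^j$ to $4^j+j$, $j\ge 1$,
  and let it be constant otherwise. Then $g(n)$ is of order $\sqrt n$
  and $g(n+1)/g(n)\to 1$. For any single $\delta\in(1/2,1)$, some
  binary finite-energy text has $\abs{U_\delta(n)}=\ceil{g(n)}$ for all
  large $n$. However, if $G\sim g$, then the $j$-th group of steps
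  contributes at least $(\log 2+o(1))^2/j$ to the second series in
  (\ref{TwoSeries}), which therefore diverges. So no text satisfies
  $\abs{U_\delta(n)}\sim g(n)$ at two distinct confidence levels.
\end{example}

\end{document}
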